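# Entropy per Asset Governs Trace-Norm Estimation of Large Volatility Matrices from Noisy High-Frequency Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large volatility matrices can be estimated only under structural assumptions, and these have so far been analyzed one at a time. This paper determines which assumptions suffice. We observe $p$ assets non-synchronously, $n$ times each, with sub-Gaussian noise. Drifts and variances are bounded, and spot volatility is dominated by a multiple of integrated volatility plus the identity. Consider any class of non-random volatility matrices that is closed under deleting assets. It can be estimated to accuracy $\varepsilon$ in normalized trace norm, with $n$ polynomial in $\log p$ and $1/\varepsilon$, if and only if its metric entropy per asset has a bound of the same kind. No condition is placed on the number or strength of factors. The proof rests on a new matrix inequality that bounds the trace norm by relative errors on random sub-markets. As an application, suppose each asset loads on at most $k$ of arbitrarily many unknown, uncorrelated factors, the residual is diagonal, and the smallest eigenvalue is bounded below. The inverse volatility matrix is then estimated in normalized Frobenius norm at rate $\sqrt{k\log(np)}\,n^{-1/4}$, also under leverage. The estimator takes exponential time. Under the bipartite planted clique hypothesis, polynomial time lowers the attainable exponent in the weighted quadratic norm from $1/4$ to $1/8$, even for disjoint groups.

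*Keywords:* factor model, integrated volatility, metric entropy, microstructure noise, minimax rate, planted clique, trace norm, unknown groups.

## 1. Introduction

Intraday prices make it possible to measure the co-movement of many assets within one day. With $n$ noisy observations per asset, each entry of the integrated volatility matrix can be estimated at rate $n^{-1/4}$. These errors accumulate when the number $p$ of assets is large, so some structure is needed. Wang and Zou (2010) and Tao, Wang and Zhou (2013) assumed sparsity. Fan, Furger and Xiu (2016) and Aït-Sahalia and Xiu (2017) added a few pervasive factors, following Fan, Liao and Mincheva (2013).

Kim, Liu and Wang (2018) let the assets in each of $B$ groups share a factor, so that the volatility matrix is block-constant plus sparse. Their groups are known and balanced, their factors are pervasive, and their error bound vanishes only when $p=o(n)$. They leave unknown membership open. For independent observations, Bunea et al. (2020) recover groups under a separation condition, and Bing et al. (2020) recover overlapping groups when every factor has pure variables. Armstrong, Damle and Otto (2026) treat hierarchical rank structure on a given spatial tree.

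This leaves a basic question: which structures overcome the curse of dimensionality? The block model shows that counting parameters does not answer it. With $B=p^{1/3}$ known groups and no residual, there are far fewer parameters than assets. Yet one representative from each group forms a market with an unrestricted $B\times B$ volatility matrix, which cannot be learned if $n\ll B$. The difficulty sits in a *sub-market*, meaning a subset of the assets.

We show that complex sub-markets are the only obstacle. The statistical results hold under the boundedness, domination and noise conditions of Section 4.1.

1. Relative errors on random sub-markets control the trace-norm error on the whole market, up to a factor $\sqrt{\log p}$ (Theorem 4.1).
2. This gives an oracle inequality for an arbitrary dictionary of structures (Theorem 4.2).
3. For non-random targets and classes closed under deleting assets, the required $\sqrt n$ is the entropy per asset, up to logarithms, powers of the accuracy and a change of covering radius (Theorem 4.3).
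4. For unknown overlapping groups with a sparse residual, we obtain rates that do not involve the number of groups. Over a stated range of parameters they are minimax for the inverse, and minimax up to $\sqrt{\log p}$ in trace norm (Theorem 4.4).
5. Under a planted clique hypothesis, unknown groups create a polynomial gap between statistical and polynomial-time rates in the norm used by Kim, Liu and Wang (Theorem 4.5).

Entropy characterizations go back to Le Cam (1973), Birgé (1983) and Yang and Barron (1999). They concern Hellinger-type distances. Measured per asset, such distances barely register the few large eigenvalues that carry systematic risk. Theorem 4.1 supplies the missing step.

Section 2 gives the model, Section 3 the estimator and Section 4 the theorems. Section 5 concludes, and Section 6 contains the proofs.

## 2. The model set-up

On a filtration $(\mathcal F_t)$, the log prices follow
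$$d\mathbf X(t)=\boldsymbol\mu(t)dt+\boldsymbol\vartheta^T(t)d\mathbf W^*_t+\boldsymbol\sigma^T(t)d\mathbf W_t .$$
The coefficients are predictable, and $\mathbf W^*,\mathbf W$ are independent Brownian motions of arbitrary dimensions. The spot volatility is $\gamma=\boldsymbol\vartheta^T\boldsymbol\vartheta+\boldsymbol\sigma^T\boldsymbol\sigma$. The target is
$$\Gamma=\int_0^1\gamma(t)dt=\Theta+\Sigma,$$
where $\Theta$ and $\Sigma$ are the integrals of the factor and residual terms.

Asset $i$ is observed at non-random times $t_{i,h}\in((h-1)/n,h/n]$, $h=1,\dots,n$:
$$Y_{h,i}=X_i(t_{i,h})+\epsilon_{h,i}.$$
The times may differ across assets, and further ticks are discarded. Write $Y_h,\epsilon_h\in\mathbb R^p$ for the vectors, and put
$$\lambda=n^{-1/4}\sqrt{\log(np)} .$$

We use the spectral, Frobenius and trace norms $\|\cdot\|_2,\|\cdot\|_F,\|\cdot\|_*$, the inner product $\langle A,A'\rangle=\operatorname{tr}(A^TA')$, and the weighted quadratic norm
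$$\|A\|_\Gamma=p^{-1/2}\|\Gamma^{-1/2}A\Gamma^{-1/2}\|_F .$$
For $S\subseteq\{1,\dots,p\}$, $A_S$ is the principal submatrix on $S$. The matrix $A\wedge L$ is $A$ with its eigenvalues capped at $L$.

**Remark 1.** The loss $p^{-1}\|\check\Gamma-\Gamma\|_*$ is the largest average absolute error in portfolio variance over all orthonormal systems of $p$ portfolios. Systematic and idiosyncratic risk both enter it at order one. In contrast, $\|\Theta\|_\Gamma\le\sqrt{\operatorname{rank}(\Theta)/p}$, so the weighted norm hardly penalizes omitting a few factors altogether.

## 3. Sub-market volatility matrix estimator

### 3.1. Pre-averaging

We use pre-averaging (Jacod et al. (2009)), treating odd and even ticks separately to remove the noise bias. Let $n\ge9$ and $N=\lfloor\sqrt n\rfloor$. For $r=2,\dots,N-1$ put
$$g_r(t)=\cos\{\tfrac\pi2(Nt-r)\}\,\mathbf 1(|Nt-r|\le1),\qquad w_{rh}=g_r(\tfrac{h-1}n)-g_r(\tfrac{h+1}n).$$
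For $a=0,1$ let $\bar Y^a_r=\sum_{h\equiv a\ (\mathrm{mod}\ 2)}w_{rh}Y_h$. Define $\widehat\Gamma$ as the symmetric part of $\sum_r\bar Y^0_r(\bar Y^1_r)^T$.

### 3.2. Selecting and merging

For positive semi-definite $A,A'$ of equal size, put $G=\mathbf I+A+A'$ and
$$d(A,A')=\|G^{-1/2}(A-A')G^{-1/2}\|_F,\qquad W_{A,A'}=G^{-1}(A-A')G^{-1}.$$
Thus $d$ is a symmetrized relative error, and $\langle W_{A,A'},A-A'\rangle=d^2(A,A')$.

Let $\mathbb E_q$ denote the average over a random set $S$ that contains each asset independently with probability $q$. For a function $F$ of $S$ with $F(\emptyset)=0$, define
$$\mathcal M[F]=\max_{q=2^{-j},\ 0\le j\le\log_2p}\frac{\mathbb E_qF(S)}{pq},\qquad \mathcal D^2(A,A')=\mathcal M[d^2(A_S,A'_S)].$$
Since $\mathcal M[|S|]=1$, these are per-asset quantities.

A *dictionary* assigns to each $m\le p$ a finite set $\mathcal A_m$ of positive semi-definite $m\times m$ matrices, with code lengths $\ell$ satisfying $\sum_{A\in\mathcal A_m}e^{-\ell(A)}\le1$. Put $\operatorname{pen}(A)=C_1\ell(A)/\sqrt n$.

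**Selecting.** For every nonempty $S$, set $T_S(A,A')=\langle W_{A,A'},\tfrac12(A+A')-\widehat\Gamma_S\rangle$ and
$$\widehat A^S=\arg\min_{A\in\mathcal A_{|S|}}\ \max_{A'\in\mathcal A_{|S|}}\{T_S(A,A')+\operatorname{pen}(A)-\operatorname{pen}(A')\}.$$
The form of this rule follows Baraud, Birgé and Sart (2017), and the penalty follows Barron and Cover (1991).

**Merging.** For a known $c_0\in[0,1]$, define
$$\widetilde\Gamma=\arg\min\big\{\mathcal M[d^2(A_S,\widehat A^S)]:\ A\succeq c_0\mathbf I,\ \max_iA_{ii}\le1\big\}.$$

## 4. Asymptotic theorems

### 4.1. Technical conditions

Fix a known $\kappa\ge1$.

**Assumption 1.** Almost surely, for all $i$ and $t$,
$$|\mu_i(t)|\le\kappa,\qquad\Gamma_{ii}\le1,\qquad\Gamma\succeq c_0\mathbf I,\qquad\gamma(t)\preceq\kappa(\mathbf I+\Gamma).$$

**Assumption 2.** Given $\mathcal F_1$, the vectors $\epsilon_h$ are independent, and $\mathbb E[\exp(u^T\epsilon_h)\mid\mathcal F_1]\le\exp(\kappa|u|^2)$ for all $u\in\mathbb R^p$.

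The constant $C_1$ is a sufficiently large function of $\kappa$. Generic constants $c,C>0$ depend only on $\kappa$ unless stated otherwise.

**Remark 2.** The last part of Assumption 1 prevents a portfolio from concentrating a large daily variance in a short period. It holds, for example, when loadings are constant, the spot factor covariance is at most a multiple of its daily average, and the spot residual covariance has bounded spectral norm. The eigenvalues of $\Gamma$ may lie anywhere in $[c_0,p]$, and $c_0=0$ is allowed. Our tail conditions are stronger than the moment conditions of Kim, Liu and Wang (2018).

### 4.2. General structures

**Theorem 4.1.** *Let $A,A'$ be positive semi-definite $p\times p$ matrices with diagonal entries at most one, and let $\mathcal D=\mathcal D(A,A')$. Then, for every $L\ge1$,*
$$p^{-1}\|A-A'\|_*\le15\sqrt{9+\log p}\ \mathcal D,\qquad p^{-1/2}\|A\wedge L-A'\wedge L\|_F\le144\sqrt L\,\mathcal D .$$
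*If also $A,A'\succeq c_0\mathbf I$ with $c_0>0$, then $p^{-1/2}\|A^{-1}-A'^{-1}\|_F\le3c_0^{-2}\mathcal D$.*

To measure approximation error, let $\nu_j$ be the eigenvalues of $(\mathbf I+A)^{-1}(\Gamma_S-A)$ and put $\varphi(\Gamma_S,A)=\sum_j\min(\nu_j^2,|\nu_j|)$. Since $\mathbf I+A\succeq\mathbf I$,
$$\varphi(\Gamma_S,A)\le\min\{\|\Gamma_S-A\|_F^2,\ \|\Gamma_S-A\|_*\}.\tag{4.1}$$
Define
$$\rho^2=\lambda^2+\mathcal M\Big[\min_A\big\{\varphi(\Gamma_S,A)+\ell(A)/\sqrt n\big\}\Big].\tag{4.2}$$
If $\Gamma$ is non-random, the minimum runs over all of $\mathcal A_{|S|}$. If $\Gamma$ is random, it runs over those $A\in\mathcal A_{|S|}$ with
$$\mathbf I+\Gamma_S\preceq2(\mathbf I+A),\tag{4.3}$$
and it is infinite when there is none.

**Theorem 4.2.** *Under Assumptions 1–2, for any dictionary, with probability at least $1-C\lambda^2$,*
$$\mathcal D(\widetilde\Gamma,\Gamma)\le C\rho,\qquad p^{-1}\|\widetilde\Gamma-\Gamma\|_*\le C\rho\sqrt{\log(2p)} .$$
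*If $c_0>0$, then on the same event, for all $L\ge1$,*
$$p^{-1/2}\|\widetilde\Gamma^{-1}-\Gamma^{-1}\|_F\le Cc_0^{-2}\rho,\qquad\|\widetilde\Gamma\wedge L-\Gamma\|_\Gamma\le Cc_0^{-1}\sqrt L\,\rho+\sqrt{r_L/p},$$
*where $r_L\le p/L$ is the number of eigenvalues of $\Gamma$ above $L$.*

A *hereditary class* is a sequence of nonempty sets $\mathcal C_m$ of positive semi-definite $m\times m$ matrices with diagonal entries at most one, closed under taking principal submatrices. Let $e^{H(m,\varepsilon)}$ be the least number of trace-norm balls of radius $m\varepsilon$, centered in $\mathcal C_m$, that cover $\mathcal C_m$. The *entropy per asset* is
$$h(p,\varepsilon)=\max_{m\le p}H(m,\varepsilon)/m .$$

Let $n(p,\varepsilon)$ be the least $n$ with the following property. For each $m\le p$, some estimator satisfies $P(\|\check\Gamma-\Gamma\|_*\le m\varepsilon)\ge1/2$ in every $m$-asset market that obeys Assumptions 1–2 with $c_0=0$ and has a non-random $\Gamma\in\mathcal C_m$.

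**Theorem 4.3.** *For every hereditary class, every $p\ge2$ and every $0<\varepsilon\le1$,*
$$c\,h(p,2\varepsilon)\le\sqrt{n(p,\varepsilon)}\le\frac C{\varepsilon'}\big\{h(p,\varepsilon')+\log(p/\varepsilon)\big\},\qquad\varepsilon'=\frac{c\,\varepsilon^2}{\log p}.$$
*In particular, $n(p,\varepsilon)$ is bounded by a polynomial in $\log p$ and $1/\varepsilon$ if and only if $h(p,\varepsilon)$ is.*

**Remark 3.** Checking a new model now reduces to counting. Suppose $\Gamma_{ij}$ depends only on the last common ancestor of $i$ and $j$ in an unknown tree of any depth. A sub-market of size $m$ is described by a tree with at most $2m$ nodes and one number per node, so $h=O(\log(p/\varepsilon))$. The same bound holds when $\Gamma_{ij}=\mathcal K(\xi_i,\xi_j)$ for a given Lipschitz kernel and unobserved characteristics $\xi_i$ in a cube of fixed dimension.

### 4.3. Unknown groups

Say that a matrix has *local rank* at most $k$ if it equals $UV^T$, where each row of $U$ and of $V$ has at most $k$ nonzero entries. The number of columns is unrestricted. This notion is closely related to the spiky rank of Hambardzumyan et al. (2026).

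Local rank is subadditive and does not increase on submatrices. For a symmetric matrix it is at most the rank, and at most the largest number of nonzero entries in a row. If each asset loads on at most $k$ uncorrelated factors, with arbitrary constant loadings, then $\Theta$ has local rank at most $k$. The block model with $B$ correlated factors has $k\le B$.

**Assumption 3.** For some integer $k\ge1$, some $\pi_p\ge1$ and some $0\le\delta<1$, almost surely $\Theta$ has local rank at most $k$ and $\max_i\sum_{j\ne i}|\Sigma_{ij}|^\delta\le\pi_p$. Here $0^0=0$.

Put $\psi^2=k\lambda^2+\pi_p\lambda^{2-\delta}$.

**Theorem 4.4.** *Suppose $\psi\le1$.*

*(i) There is a dictionary depending only on $(n,p)$ for which, under Assumptions 1–3, the bounds of Theorem 4.2 hold with $\psi$ in place of $\rho$. If $\Gamma$ is random and $\delta>0$, we also require $\pi_p\lambda^{1-\delta}\le1/2$.*

*(ii) Let $c_0\le1/4$, $k+\pi_p\lambda^{-\delta}\le\sqrt p$ and $n\le p^b$ for a fixed $b$, and let $p$ be large. For each of the losses $p^{-1}\|\check\Gamma-\Gamma\|_*$ and $p^{-1/2}\|\check\Omega-\Gamma^{-1}\|_F$, every estimator has loss at least $c_b\psi$, with probability at least $1/2$, in some market satisfying Assumptions 1–3.*

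**Remark 4.** Part (i) needs no separation, balance, pervasiveness or identifiability of the groups, and it adapts to $k,\pi_p,\delta$. With fixed $c_0>0$, the choice $L=1/\psi$ gives $\|\widetilde\Gamma\wedge L-\Gamma\|_\Gamma=O_p(\sqrt\psi)$ as $\psi\to0$. For bounded $k$ and $\pi_p$, consistency therefore needs only $\log p=o(\sqrt n)$. In the block model, any $L\ge1\vee\|\Sigma\|_2$ gives the bound $C\sqrt L\psi/c_0+\sqrt{B/p}$.

Our last theorem concerns computation. As usual, algorithms may use real arithmetic and draw from explicit continuous laws.

**Assumption 4 (bipartite planted clique).** Fix any $0<\beta<1/2$ and let $m=\lfloor N^{1/2-\beta}\rfloor$. Consider a uniform $N\times N$ binary matrix, and the same matrix after a uniformly placed $m\times m$ submatrix is set to one. No randomized polynomial-time test distinguishes the two with total error at most $1/2$ for all large $N$.

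Call a market *Gaussian* if $\mathbf X(0)=0$, $\boldsymbol\mu=0$, $\gamma\equiv\Gamma$ is non-random, $t_{i,h}=h/n$, and the noise is standard normal. Let $\mathcal G_n$ consist of the Gaussian markets with $p\le n$ and
$$\Gamma=\tfrac12\mathbf I+\theta\sum_b\mathbf 1_{S_b}\mathbf 1_{S_b}^T,$$
where the unknown groups $S_b$ are disjoint and have a common size $m$, and $0\le\theta m\le1/2$.

**Theorem 4.5.** *With the dictionary of Theorem 4.4 and $c_0=1/2$,*
$$\|\widetilde\Gamma\wedge1-\Gamma\|_\Gamma=O_p(n^{-1/4}\sqrt{\log n})$$
*uniformly over $\mathcal G_n$. Under Assumption 4, for any $\alpha>1/8$, no randomized polynomial-time estimator satisfies $\inf_{\mathcal G_n}P(\|\check\Gamma-\Gamma\|_\Gamma\le n^{-\alpha})\ge0.9$ for all large $n$.*

**Remark 5.** The exponent $1/8$ is attained up to logarithms. Take an estimator with entrywise error $O_p(\lambda)$, such as that of Tao, Wang and Zhou (2013), and threshold it at a large multiple of $\lambda$. On $\mathcal G_n$, each row then has squared error of order at most $\sum_j\min(\Gamma_{ij}^2,\lambda^2)\le\lambda$.

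## 5. Concluding remarks

Under our conditions, entropy per asset decides whether a hereditary structure overcomes the curse of dimensionality in trace norm. In group models, the rate depends on the number of exposures per asset, whatever the number of groups.

The estimator is a theoretical benchmark, and we report no numerical study. Three questions remain open:

- whether the factor $\sqrt{\log p}$ in the trace-norm bound of Theorem 4.4 is needed;
- whether (4.3) can be dropped for random $\Gamma$;
- which hereditary classes can be estimated in polynomial time.

## 6. Proofs

We repeatedly use the following fact. For symmetric $D$, the form $\operatorname{tr}(PDP'D)$ is nondecreasing in each of the positive semi-definite arguments $P,P'$.

**Lemma 1.** *For positive semi-definite $A,A',A''$ and positive definite $U,V$:*

*(a) $d^2(A,A'')\le4d^2(A,A')+4d^2(A',A'')$;*

*(b) $d^2(A',A)\le4\varphi(A',A)$;*

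*(c) $\|U^{-1}-V^{-1}\|_F\le\|U^{-1}+V^{-1}\|_2\,\|(U+V)^{-1/2}(U-V)(U+V)^{-1/2}\|_F$.*

**Proof.** (a) Let $\chi_j(A,A')$ be the eigenvalues of $(A'+\mathbf I/2)^{-1}(A+\mathbf I/2)$ in decreasing order. The function $f(x)=\tanh\{\frac12(\log x)_+\}$ is nondecreasing, and $f(xy)\le f(x)+f(y)$. Simultaneous diagonalization gives
$$d^2(A,A')=\sum_jf^2(\chi_j(A,A'))+\sum_jf^2(\chi_j(A',A)).$$
By the Courant–Fischer theorem, both $\chi_{2j-1}(A,A'')$ and $\chi_{2j}(A,A'')$ are at most $\chi_j(A,A')\chi_j(A',A'')$. Apply $f$, square and sum. Then add the same bound with $A$ and $A''$ exchanged.

(b) The eigenvalues $\nu_j$ exceed $-1$, and $\mathbf I+A+A'\succeq\frac12\{2(\mathbf I+A)+(A'-A)\}$. Hence $d^2\le4\sum_j\nu_j^2/(2+\nu_j)^2\le4\sum_j\min(\nu_j^2,1)$.

(c) By simultaneous diagonalization, $(U+V)^{-1}(U-V)$ and $(U^{-1}+V^{-1})^{-1}(V^{-1}-U^{-1})$ have the same eigenvalues. Now use $\|D\|_F\le\|P\|_2\|P^{-1/2}DP^{-1/2}\|_F$ with $P=U^{-1}+V^{-1}$. ∎

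### 6.1. Proof of Theorem 4.1

Put $\Delta=A-A'$, $\bar A=A+A'$ and
$$d_t^2=\operatorname{tr}\big[\{(t\mathbf I+\bar A)^{-1}\Delta\}^2\big].$$
This is nonincreasing in $t$.

*Step 1: subsampling dominates a ridge.* A similar effect is known for random projections (Dereziński et al. (2020)).

Let $Q=(A^{1/2},A'^{1/2})$, with rows $x_i^T$, and let $D=\operatorname{diag}(\mathbf I,-\mathbf I)$. Then $QQ^T=\bar A$, $QDQ^T=\Delta$ and $|x_i|^2\le2$. Let $Q_S$ consist of the rows in $S$, and put
$$P_S=Q_S^T(\mathbf I+Q_SQ_S^T)^{-1}Q_S=\mathbf I-\Big(\mathbf I+\sum_{i\in S}x_ix_i^T\Big)^{-1}.$$
Then $P_S$ increases with $S$, and $d^2(A_S,A'_S)=\operatorname{tr}(P_SDP_SD)$.

Let $V\succeq\mathbf I$, $|x|^2\le2$ and $\zeta\sim\text{Bernoulli}(q/2)$. The Sherman–Morrison formula gives
$$\mathbb E(V+\zeta xx^T)^{-1}\preceq V^{-1}-\tfrac q6V^{-1}xx^TV^{-1}\preceq(V+\tfrac q6xx^T)^{-1}.$$
Applying this to one asset at a time yields
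$$\mathbb E_{q/2}P_S\succeq\mathbf I-(\mathbf I+\tfrac q6Q^TQ)^{-1}=Q^T(\tfrac6q\mathbf I+\bar A)^{-1}Q .$$
Two independent sets $S_1,S_2$ of rate $q/2$ can be coupled to lie inside one set of rate $q$. Therefore
$$\mathbb E_qd^2(A_S,A'_S)\ge\operatorname{tr}(\mathbb EP_{S_1}\,D\,\mathbb EP_{S_2}\,D)\ge d^2_{6/q}\ge d^2_{1/q}/36 .$$

For $1\le t\le p$, choose the dyadic $q$ with $1/q\le t<2/q$. For $t\ge p$, use $p\mathbf I+\bar A\preceq3p\mathbf I\preceq(3p/t)(t\mathbf I+\bar A)$. We obtain
$$d_t^2\le72\,\frac pt\,\mathcal D^2\quad(1\le t\le p),\qquad d_t^2\le648\,\frac{p^2}{t^2}\,\mathcal D^2\quad(t\ge p).\tag{6.1}$$

*Step 2: integrating over scales.* Work in an eigenbasis of $\mathbf I+\bar A$, whose eigenvalues $y_u$ sum to at most $3p$. By the arithmetic–geometric mean inequality,
$$\int_1^\infty d_t^2\,dt=\sum_{u,v}\Delta_{uv}^2\int_0^\infty\frac{ds}{(s+y_u)(s+y_v)}\ge\sum_{u,v}\frac{2\Delta_{uv}^2}{y_u+y_v}.$$
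Choose an orthogonal $O$ with $\langle O,\Delta\rangle=\|\Delta\|_*$. The Cauchy–Schwarz inequality, used as in Temme et al. (2010), and (6.1) give
$$\|\Delta\|_*^2\le\sum_{u,v}O_{uv}^2\frac{y_u+y_v}2\cdot\sum_{u,v}\frac{2\Delta_{uv}^2}{y_u+y_v}\le3p\cdot72p(9+\log p)\mathcal D^2 .$$
This is the first claim.

*Step 3: the other losses.* By (6.1), $d_{2L}\le18\sqrt{p/L}\,\mathcal D$. Lemma 1(c) gives
$$\|(L\mathbf I+A)^{-1}-(L\mathbf I+A')^{-1}\|_F\le2d_{2L}/L .$$
As a function of $1/(L+x)$, the quantity $x\wedge L$ is $4L^2$-Lipschitz. Scalar Lipschitz bounds carry over to symmetric matrices in Frobenius norm, so the second claim follows.

The third claim follows from Lemma 1(c), the bound $\mathbf I+\bar A\preceq\{1+1/(2c_0)\}\bar A$, and $d_1^2\le p\mathcal D^2$. ∎

### 6.2. Proof of Theorem 4.2

Let $M$ be the martingale part of $\mathbf X$. Fix $S$ with $|S|=m$, and restrict all vectors and matrices to $S$.

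For $A\in\mathcal A_m$ put $G_A=\mathbf I+A$. Let $\Pi_t$ be the spectral projector of $G_A^{-1/2}\gamma(t)G_A^{-1/2}$ on $[0,2\kappa]$. It is predictable. Split
$$M'=\int G_A^{1/2}\Pi_tG_A^{-1/2}dM,\qquad M''=M-M' .$$
The spot covariances satisfy $\gamma'+\gamma''=\gamma$ and
$$\gamma'\preceq2\kappa G_A,\qquad\operatorname{tr}(G_A^{-1}\gamma'')\le\kappa\sum_j(1+\nu_j)\mathbf 1(\nu_j>1)\le2\kappa\varphi(\Gamma_S,A).\tag{6.2}$$
The second bound uses Assumption 1 and monotonicity of eigenvalues. Define
$$\mathcal E_{S,A}=\sum_r\Big|G_A^{-1/2}\int g_r\,dM''\Big|^2 .$$
Almost surely, $\mathcal E_{S,A}=0$ on the event (4.3), because $\gamma''$ vanishes there.

**Proposition 1.** *With probability at least $1-C/(np)$, for all nonempty $S$ and all $A,A'\in\mathcal A_{|S|}$,*
$$|\langle W_{A,A'},\widehat\Gamma_S-A\rangle|\le\tfrac14d^2(A,A')+C\,\frac{\ell(A)+\ell(A')}{\sqrt n}+C\eta_{S,A},$$
*where $\eta_{S,A}=\varphi(\Gamma_S,A)+\mathcal E_{S,A}+|S|\lambda^2$.*

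**Proof.** *Discretization.* By the exponential martingale inequality, with probability at least $1-1/(np)$ no price moves by more than $C\sqrt{\log(np)/n}$ within any interval of length $2/n$. We have $w_{rh}=-\int_{(h-1)/n}^{(h+1)/n}g_r'$ and $\int|g_r'|=2$. Integration by parts and the drift bound then give, on this event,
$$\bar Y_r^a=\int g_r\,dM+\bar\epsilon^{\,a}_r+e^a_r,\qquad\max_i|e^a_{r,i}|\le C\sqrt{\log(np)}/N.\tag{6.3}$$
Here $\bar\epsilon_r^{\,a}$ is the pre-averaged noise. Also $\sum_hw_{rh}^2\le C/N$, and windows whose indices differ by at least three share neither times nor ticks.

*Concentration.* Fix $S,A,A'$. Write $G=\mathbf I+A+A'$, $W=W_{A,A'}$, $K=G^{1/2}WG^{1/2}$ and $d=d(A,A')$. Then $\|K\|_F=d$ and $\|K\|_2\le1$. Put
$$\xi_r(t)=G^{-1/2}\int_0^tg_r\,dM',\qquad\xi_r=\xi_r(1),\qquad\zeta_r^a=G^{-1/2}\bar\epsilon_r^{\,a}.$$
Each of these vectors $z$ satisfies $\mathbb Ee^{u^Tz}\le e^{C|u|^2/N}$. For $\xi_r(t)$ this holds conditionally on the start of the window, and for $\zeta_r^a$ conditionally on $\mathcal F_1$.

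As in Hsu, Kakade and Zhang (2012), write $e^{s|y|^2}=\mathbb E\exp(\sqrt{2s}\,Z^Ty)$ with $Z$ standard normal. This gives, under the same conditioning,
$$\mathbb E\exp(s|Kz|^2)\le\exp(Csd^2/N),\qquad0\le s\le cN.\tag{6.4}$$

By Itô's formula,
$$V_r:=\xi_r^TK\xi_r-\int g_r^2\langle W,\gamma'\rangle dt=2\int\xi_r(t)^TK\,d\xi_r(t).$$
Its quadratic variation $[V_r]$ is at most $8\kappa\int|K\xi_r(t)|^2dt$, the integral being over a window of length $2/N$. Combine $\mathbb Ee^{sV_r}\le(\mathbb Ee^{2s^2[V_r]})^{1/2}$ with Jensen's inequality in $t$ and (6.4). Conditionally on the start of the window, we get
$$\mathbb Ee^{sV_r}\le\exp(Cs^2d^2/N^2),\qquad|s|\le cN .$$

Restrict $r$ to one residue class modulo three. Successive conditioning bounds the moment generating function of $\sum V_r$ by $\exp(Cs^2d^2/N)$. The same bound holds for $\sum\xi_r^TK\zeta_r^a$ and $\sum(\zeta_r^0)^TK\zeta_r^1$: integrate out one noise factor, then apply (6.4) window by window.

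Put $U_r^a=\xi_r+\zeta_r^a$. Chernoff bounds for the three classes show that, with probability at least $1-Ce^{-x}$,
$$\Big|\sum_r(U_r^0)^TKU_r^1-\int\sum_rg_r^2\langle W,\gamma'\rangle dt\Big|\le C\Big(d\sqrt{\frac xN}+\frac xN\Big),\tag{6.5}$$
$$\sum_{r,a}|KU_r^a|^2\le C\Big(d^2+\frac xN\Big).\tag{6.6}$$

*Remainders.* Let $R=\sum_{r,a}|G^{-1/2}\bar Y_r^a-U_r^a|^2$. By (6.3) and $G\succeq G_A\succeq\mathbf I$, we have $R\le C(\mathcal E_{S,A}+m\lambda^2)$. The Cauchy–Schwarz inequality and (6.6) give
$$\Big|\langle W,\widehat\Gamma_S\rangle-\sum_r(U_r^0)^TKU_r^1\Big|\le C\sqrt{R(d^2+x/N)}+R.\tag{6.7}$$

*Centering.* We have $\sum_rg_r^2\le1$, with equality outside a set of length $3/N$. The matrix $G_A^{1/2}WG_A^{1/2}$ has spectral norm at most one and Frobenius norm at most $d$. Write $\varphi=\varphi(\Gamma_S,A)$. By (6.2),
$$\Big|\int\sum_rg_r^2\langle W,\gamma'\rangle dt-\langle W,\Gamma_S\rangle\Big|\le C(m/N+\varphi).$$
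Splitting the eigenvalues $\nu_j$ at $|\nu_j|=1$ gives $|\langle W,\Gamma_S-A\rangle|\le d\sqrt\varphi+\varphi$.

Add these two bounds to (6.5) and (6.7), and absorb the terms linear in $d$ into $d^2/4$ by Young's inequality. Take $x=\ell(A)+\ell(A')+2m\log(np)$. The failure probabilities sum to at most $C\sum_mp^m(np)^{-2m}\le C/(np)$. ∎

**Proof of Theorem 4.2.** Note that $T_S(A,A')=-\frac12d^2(A,A')-\langle W_{A,A'},\widehat\Gamma_S-A\rangle$. For large $C_1$, Proposition 1 gives
$$T_S(A,A')\le-\tfrac14d^2(A,A')+\operatorname{pen}(A)+\operatorname{pen}(A')+C\eta_{S,A}.$$
So the selection criterion at $A$ is at most $2\operatorname{pen}(A)+C\eta_{S,A}$. Since $T_S$ is antisymmetric, the criterion at $\widehat A^S$ is at least
$$\tfrac14d^2(A,\widehat A^S)-2\operatorname{pen}(A)-C\eta_{S,A}.$$
With Lemma 1(a) and (b), it follows that for all $S$ and $A$,
$$d^2(\Gamma_S,\widehat A^S)\le C\{\eta_{S,A}+\ell(A)/\sqrt n\}.\tag{6.8}$$

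Take $A$ to be the minimizer in (4.2), and write $\varphi_S,\mathcal E_S$ for the resulting quantities. If $\Gamma$ is random, then $\mathcal E_S=0$ by (4.3).

If $\Gamma$ is non-random, so are the minimizer and $\varphi_S$. By Itô's formula and (6.2), $\mathcal E_S\le2\kappa\varphi_S+Z_S$, where $Z_S$ is a sum of one stochastic integral per window. Each integral has second moment at most $C\varphi_S^2/N^2$, and non-adjacent ones are orthogonal. Hence $\mathbb EZ_S^2\le C\varphi_S^2/N$. The inequalities of Minkowski and Chebyshev give
$$P(\mathbb E_q|Z_S|>\mathbb E_q\varphi_S)\le C/N .$$
There are at most $1+\log_2p$ values of $q$. So $\mathcal M[\mathcal E_S]\le C\rho^2$ with probability at least $1-C\lambda^2$.

In both cases, (6.8) gives $\mathcal M[d^2(\Gamma_S,\widehat A^S)]\le C\rho^2$. The matrix $\Gamma$ is feasible in the merging step, so Lemma 1(a) yields $\mathcal D^2(\widetilde\Gamma,\Gamma)\le C\rho^2$. The remaining claims follow from Theorem 4.1 and $\|\Gamma\wedge L-\Gamma\|_\Gamma^2\le r_L/p$. ∎

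### 6.3. Proof of Theorem 4.3

*Upper bound.* Let $\mathcal A_m$ be the centers of a minimal cover of $\mathcal C_m$ at radius $m\varepsilon'$, with $\ell=H(m,\varepsilon')$. By heredity and (4.1), in a market of any size up to $p$,
$$\rho^2\le\lambda^2+\varepsilon'+h(p,\varepsilon')/\sqrt n .$$
If $\sqrt n$ is a large multiple of $\{h(p,\varepsilon')+\log(p/\varepsilon)\}/\varepsilon'$, then $\lambda^2\le\varepsilon'$ and $\rho^2\le3\varepsilon'$. When the constant in $\varepsilon'$ is small, Theorem 4.2 gives normalized error at most $\varepsilon$ with probability at least $1/2$.

*Lower bound.* Consider Gaussian markets, and diagonalize in time as in Tao, Wang and Zhou (2013). The matrix $(\min(h,h')/n)_{h,h'\le n}$ has eigenvalues
$$\tau_h=\Big\{4n\sin^2\frac{(2h-1)\pi}{4n+2}\Big\}^{-1}\le\frac{9n}{4h^2}.$$
After a known orthogonal transformation, the data are independent vectors with laws
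$$\mathcal N(0,\mathbf I+\tau_h\Gamma),\qquad h=1,\dots,n.\tag{6.9}$$
For $\Gamma\in\mathcal C_m$ we have $\operatorname{tr}\Gamma\le m$. Hence
$$\mathrm{KL}(P_\Gamma\|P_{\mathbf I})\le\frac m2\sum_h\log(1+\tau_h)\le\frac m2\int_0^\infty\log\Big(1+\frac{9n}{4x^2}\Big)dx=\frac{3\pi}4m\sqrt n .$$
A maximal subset of $\mathcal C_m$ with pairwise distances above $2m\varepsilon$ has at least $e^{H(m,2\varepsilon)}$ elements. An estimator with error at most $m\varepsilon$ identifies the true element. Fano's inequality therefore gives $H(m,2\varepsilon)\le Cm\sqrt n$ at $n=n(p,\varepsilon)$, for every $m\le p$. ∎

### 6.4. Proof of Theorem 4.4

(i) For $j\le m$, take the symmetric $m\times m$ matrices with local rank at most $j$ and entries in $[-2,2]$. Round each entry down to a multiple of $1/(np)$, and take the positive part of the resulting matrix. Call the set so obtained $\mathcal A_{m,j}$.

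We count it as Hambardzumyan et al. (2026) count sign matrices. In a factorization $UV^T$, at most $jm$ columns matter, so there are at most $(jm+1)^{2jm}$ support patterns. Given the pattern, the rounding is determined by the signs of at most $m^2(4np+1)$ quadratic polynomials in at most $2jm$ variables. Any $a$ quadratics in $v$ real variables produce at most $(Ca)^v$ sign vectors, zeros included (Warren (1968), Pollack and Roy (1993)). Thus
$$\log|\mathcal A_{m,j}|\le Cjm\log(np).$$
Let $\mathcal A_m=\bigcup_j\mathcal A_{m,j}$. Let $\ell(A)$ be the least value of $j+\log|\mathcal A_{m,j}|$ with $A\in\mathcal A_{m,j}$. This defines a dictionary.

If $\delta>0$, let $E$ consist of the off-diagonal entries of $\Sigma$ of size at most $\lambda$. If $\delta=0$, let $E=0$. Then $\Gamma-E$ has local rank at most $k+1+\pi_p\lambda^{-\delta}$, and
$$\|E_S\|_F^2\le|S|\pi_p\lambda^{2-\delta},\qquad\|E\|_2\le\pi_p\lambda^{1-\delta}.$$
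Let $A_0$ be the rounding of $(\Gamma-E)_S$, and let $A$ be its positive part. Taking positive parts is a contraction in Frobenius norm, so (4.1) gives
$$\varphi(\Gamma_S,A)+\ell(A)/\sqrt n\le C|S|\psi^2 .$$
Moreover $\Gamma_S\preceq A+(\|E\|_2+1/n)\mathbf I$. This gives (4.3) whenever it is required. Hence $\rho\le C\psi$.

(ii) Let $s=\max\{k-1,\lfloor\pi_p\lambda^{-\delta}\rfloor\}$. Then $1\le s\le\sqrt p$ and $\psi^2/4\le s\lambda^2\le1$. Put $v=\lfloor p/(2s)\rfloor\ge\sqrt p/4$.

An $s\times s$ array of $v\times v$ permutation matrices defines an $s$-regular bipartite graph with $u=s^2v\ge ps/4$ edges. There are $(v!)^{s^2}\ge(v/e)^u$ such graphs. At most $2^uv^{u/2}$ of them share half or more of their edges with a given one. A greedy choice thus yields at least $\exp(cps\log p)$ graphs, any two of which share fewer than half their edges.

For $s\ge2$, every $s$-regular bipartite graph has a signed adjacency matrix of spectral norm at most $2\sqrt{s-1}$ (Marcus, Spielman and Srivastava (2015)). So each selected graph has a signed adjacency matrix $F$, padded with zeros to size $p$, with $\|F\|_2\le2\sqrt s$.

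Take the Gaussian markets with $\Gamma=\frac12\mathbf I+c_1\lambda F$, where $c_1\le1/8$. They satisfy $\frac14\mathbf I\preceq\Gamma\preceq\mathbf I$. Assumption 3 holds with $\Theta=\Gamma$ if $s=k-1$, and with $\Sigma=\Gamma$ otherwise. For distinct members,
$$\|\Gamma^{-1}-\Gamma'^{-1}\|_F\ge\|\Gamma-\Gamma'\|_F\ge cc_1\lambda\sqrt{ps},\qquad\|\Gamma-\Gamma'\|_*\ge\frac{\|\Gamma-\Gamma'\|_F^2}{\|\Gamma-\Gamma'\|_2}\ge cc_1\lambda p\sqrt s .$$

Put $\omega_h=\tau_h/(\tau_h+2)$. By (6.9) and the inequality $x-\log(1+x)\le x^2$ for $|x|\le1/2$,
$$\mathrm{KL}(P_\Gamma\|P_{\mathbf I/2})\le2c_1^2\lambda^2ps\sum_h\omega_h^2\le Cc_1^2(1+b)\,ps\log p .$$
For small $c_1$, Fano's inequality completes the proof. ∎

### 6.5. Proof of Theorem 4.5

The upper bound is Theorem 4.4(i) with $k=\pi_p=L=1$ and $\delta=0$, since $r_1=0$.

Suppose that an estimator as in the second claim exists. Choose $\beta\in(0,1/2)$ with $4\alpha>1/2+3\beta$. Given an instance of Assumption 4, put $n=N^2$. We describe the reduction when rows $T$ and columns $S$ are planted. It follows the approach of Berthet and Rigollet (2013). Step 1 is due to Ma and Wu (2015), the cloning and rotation in Step 2 follow Brennan, Bresler and Huleihel (2018), and the use of extra groups in Step 4 resembles Kothari et al. (2023).

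*Step 1: Gaussian entries.* Let $a=1/(6\sqrt{\log N})$. Let $f_1$ be the $\mathcal N(a,1)$ density conditioned on $x\le3\sqrt{\log N}$, and let $\phi$ be the standard normal density. For large $N$ we have $f_1\le2\phi$. Replace each one by a draw from $f_1$, and each zero by a draw from $2\phi-f_1$. Up to $o(1)$ in total variation, this gives $Z+a\mathbf 1_T\mathbf 1_S^T$, where $Z$ has independent standard normal entries.

*Step 2: samples at several strengths.* Let $J=1+\lceil\log_2N\rceil$. Mix this matrix with $J-1$ fresh noise matrices, using an orthogonal $J\times J$ matrix with constant first column. Given $(T,S)$, this yields $J$ independent copies with $a/\sqrt J$ in place of $a$.

For $j=0,\dots,J-1$, pad copy $j$ with noise to $N_j=2^jN$ rows, and multiply it on the left by an independent Haar orthogonal matrix. The result is $Z+Ru\mathbf 1_S^T$, where $R=a\sqrt{m/J}$ and $u$ is uniform on the sphere and independent of $Z$.

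Replacing $Ru$ by $Rg/\sqrt{N_j}$, with $g$ standard normal, changes the law in total variation by at most
$$R\sqrt m\ \mathbb E\big||g|/\sqrt{N_j}-1\big|\le R\sqrt{2m/N_j}.$$
These errors sum to $O(m/\sqrt N)=o(1)$. We may therefore treat copy $j$ as $N_j$ independent draws from $\mathcal N(0,\mathbf I+R^2N_j^{-1}\mathbf 1_S\mathbf 1_S^T)$.

*Step 3: prices.* Put $\theta=R^2/(6N)$. For $\Gamma=\frac12\mathbf I+\theta\mathbf 1_S\mathbf 1_S^T$, vector $h$ in (6.9) is a known multiple of a draw from
$$\mathcal N(0,\mathbf I+2\omega_h\theta\mathbf 1_S\mathbf 1_S^T).$$
For $N_{j-1}<h\le N_j$, with $N_{-1}=0$, we have $\omega_h\le3\cdot2^{-j}$. Hence $2\omega_h\theta\le R^2/N_j$, and mixing an unused row of copy $j$ with fresh noise produces this vector. Inverting the time transformation gives noisy prices for $N$ assets.

*Step 4: hiding the group.* Append $\lceil N/m\rceil$ independently simulated groups with the same $m$ and $\theta$, and permute all assets uniformly. Then $p\le3N$ and $\theta m\to0$, so the market lies in $\mathcal G_n$. Given $\Gamma$ and the prices, the image of $S$ is uniform among the groups.

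Run the estimator. With probability at least $0.9-o(1)$, we have $\|\check\Gamma-\Gamma\|_F^2\le pN^{-4\alpha}$. At least $p/3$ assets belong to groups. By Markov's inequality, with probability at least $0.8-o(1)$ some row $i\in S$ has squared error at most $30N^{-4\alpha}$. This is $o(\theta^2m)$, because
$$\theta^2m\ge cN^{-1/2-3\beta}/\log^4N .$$
Let $\widehat S_i$ be the set of original columns $j$ with $(\check\Gamma-\frac12\mathbf I)_{ij}>\theta/2$. For that row, $|\widehat S_i\triangle S|=o(m)$.

*Step 5: the test.* Declare "planted" if, for some $i$, $|\widehat S_i|\ge m/2$ and at least $m$ rows of the binary matrix have at least 90% ones on $\widehat S_i$. The power is at least $0.8-o(1)$. For a uniform matrix, Hoeffding's inequality and a union bound over all row and column sets bound the false alarm probability by
$$\sum_{s\ge m/2}N^{m+s}e^{-0.32ms}=o(1).$$
The test runs in polynomial time, which contradicts Assumption 4. ∎
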